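# PPAD-Completeness for Discrete Nonlinear Convection-Diffusion Equations under Hölder Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-HSS methods under Hölder conditions have been tested on a two-dimensional convection-diffusion equation with the source $u^{3/2}$. We determine the complexity of finding a nonzero solution of its five-point discretisation when the convection, written in skew-symmetric form, may vary from edge to edge of the grid. For every source $u^{1+p}$ with rational $p\in(0,1]$, finding a nonzero nonnegative vector whose relative residual is below a constant depending only on $p$ is PPAD-complete. This holds although the Hermitian part of the coefficient matrix is the discrete Laplacian, all mesh Reynolds numbers are below one, and the condition number in the maximum norm is bounded. Without convection, polynomially many steps of a scaled frozen-Jacobian iteration reach any fixed relative residual.

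**AMS subject classifications:** 65H10, 65N06, 68Q17

**Key words:** Systems of nonlinear equations, convection-diffusion equation, Hölder conditions, Hermitian and skew-Hermitian splitting, global convergence, PPAD-completeness.

## 1. Introduction

The discretisation of a semilinear elliptic equation leads to a large sparse system

$$F(x)=0. \tag{1.1}$$

When convection is present, the Jacobian matrix $F'(x)$ has a skew-Hermitian part as well as a Hermitian part. The HSS iteration of Bai *et al.* [3] alternates between these two parts, and Bai & Guo [4] used it as the inner solver of an inexact Newton method. Guo & Duff [11] studied the semilocal and global convergence of that method, and Chen *et al.* [6] treated a two-step variant with a Hölder continuous Jacobian. Li & Guo [14] analysed the following multi-step version.

**Algorithm 1.** MMN-HSS (multi-step modified Newton-HSS method)

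1. Choose $x_0$ and an integer $m\ge1$.
2. For $k=0,1,\dots$ do:

   2.1. Set $y=x_k$.

   2.2. Repeat $m$ times: solve $F'(x_k)d=-F(y)$ approximately by HSS, and replace $y$ by $y+d$.

   2.3. Set $x_{k+1}=y$.

A semilocal theorem presupposes a good starting point, and global convergence under Hölder conditions is left open in Ref. [14]. We ask whether any globalisation can efficiently find the nonzero solutions of the model problem of that paper. With a variable convection field $b$, the problem is

$$-\Delta u+\tfrac12\big(b\cdot\nabla u+\operatorname{div}(bu)\big)=u^{q}\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.2}$$

where $q=1+p$. Centred differences on an $N\times N$ grid, with $h=1/(N+1)$ and $n=N^2$, give

$$F(x)=Ax-h^2x^q=0,\qquad A=H+S,\qquad (Ax)_i=4x_i-\sum_{j\sim i}(1-s_{ij})x_j. \tag{1.3}$$

Here powers are taken componentwise, $H$ is the five-point Laplacian, and $S=(s_{ij})$ is skew-symmetric. The entry $s_{ij}$ is $h/2$ times the component of $b$ along the edge from $i$ to $j$ at its midpoint, so $|s_{ij}|$ is the mesh Reynolds number of that edge.

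Constant $b$ and $p=1/2$ give the differential equation of Example 3.1 in Ref. [14]. (The algebraic system printed there has the opposite sign in front of the power; we follow the differential equation.) The vector $x=0$ is always a solution, and the solution computed in Ref. [14] is reported to be near $0$. If all $|s_{ij}|<1$, there is also a positive solution. We call $x$ an *$\varepsilon$-solution* if

$$x\ge0,\qquad x\ne0,\qquad \|F(x)\|_\infty\le\varepsilon\,\|h^2x^q\|_\infty. \tag{1.4}$$

For $S=0$ the problem is variational, and positive solutions are computed by mountain pass and scaling methods [5, 8, 19]. Several related problems have fast algorithms. These include Perron vectors of nonsymmetric matrices [1], the equation $Ax=x^{-1}$ for symmetric M-matrices [15, 22], and certain operator norms of nonnegative matrices [20].

On the negative side, Hirsch *et al.* [13] proved exponential lower bounds for fixed points of black-box maps, and Akian *et al.* [2] proved that the solvability of general posynomial systems is NP-hard. Neither result applies to (1.3), which is explicit and always solvable. The relevant class is PPAD, introduced by Papadimitriou [18]. Its complete problems include approximate Brouwer fixed points and Nash equilibria [7, 18], and they are not believed to be solvable in polynomial time. Rubinstein [21] and Deligkas *et al.* [9] proved PPAD-hardness of games and circuit problems at constant accuracy. We are not aware of an earlier hardness result for (1.3).

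In Section 2 we prove that finding an $\varepsilon_0$-solution of (1.3) is PPAD-complete for a constant $\varepsilon_0>0$. The nonlinearity and the Hermitian part are fixed, so the whole instance has to be encoded in $S$. The proof reads the equations along one long cycle of the grid as a recursion of logistic type, and shows that every nonzero solution makes this recursion evaluate a given circuit. The convection fields we construct vary on the scale of the grid and are not divergence-free. Section 3 gives two examples, the first of which shows that $S=0$ is tractable, and Section 4 contains our conclusions.

## 2. PPAD-Completeness Theorem Under the Hölder Conditions

We begin with the assumptions and the existence of a solution. We then study a family of scalar maps, build planar networks from them, and encode these networks in $S$. The theorem follows at the end of the section.

**Assumption 1.** The following conditions hold:

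(A1) (Mesh Reynolds Condition) the input is a list of rational numbers $s_{ij}=-s_{ji}\in(-1,1)$, one for each edge of the grid;

(A2) (Hölder Condition) $q=1+p$, where $p\in(0,1]$ is a fixed rational number.

Thus $F'(0)=A$ is positive definite, the skew-Hermitian part of $F'(x)$ is constant, and

$$\|F'(x)-F'(y)\|_2\le qh^2\|x-y\|_2^p\qquad\text{for }x,y\ge0.$$

The eigenvalues of $H$ lie in $[8h^2,8]$, so $\|A^{-1}\|_2\le1/(8h^2)$. Moreover, $A$ is an irreducible nonsingular M-matrix with diagonal $4I$. Hence $A^{-1}>0$ and $A^{-1}\ge I/4$ entrywise.

**Lemma 2.1.** *Under Assumption 1, the system (1.3) has a positive solution. The problem of finding an $\varepsilon$-solution, with $\varepsilon>0$ given in binary, belongs to PPAD.*

*Proof.* On the unit simplex, set

$$\sigma(x)=\|A^{-1}x^q\|_1,\qquad G(x)=A^{-1}x^q/\sigma(x).$$

We have $\sigma\ge1/(4n)$, and both $\sigma$ and the Lipschitz constant of $G$ are bounded by a polynomial in $n$. By Brouwer's theorem, $G$ has a fixed point $x$. This point is positive, and $(h^2\sigma(x))^{-1/p}x$ solves (1.3). If only $\|G(x)-x\|_\infty\le\eta$, the relative residual of the same rescaled vector is

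$$\frac{\|\sigma(x)Ax-x^q\|_\infty}{\|x^q\|_\infty}\le12n^2\sigma(x)\eta .$$

For polynomial-time computable self-maps of a simplex with polynomially bounded Lipschitz constants, finding such an $x$ belongs to PPAD [10]. To apply this result, replace $t^q$ by a piecewise linear approximation with rational values on a dyadic grid, and round the rescaled vector. Polynomially many bits suffice in both operations. □

Define $g(z)=z-|z|^q$. The substitution $x=(4/h^2)^{1/p}z$ turns (1.3) into

$$g(z_i)=\sum_{j\sim i}\pi_{ij}z_j,\qquad \pi_{ij}=\frac{1-s_{ij}}4,\qquad \pi_{ij}+\pi_{ji}=\frac12, \tag{2.1}$$

and (1.4) says that these equations hold up to $\varepsilon\|z\|_\infty^q$. The function $g$ increases up to $\omega=q^{-1/p}$ and decreases afterwards. Put $\bar u=2g(\omega)=2p\omega/q$, and let $\xi=2^{-1/p}$ be the positive fixed point of $2g$. Since $p\le1$,

$$\xi\le\bar u\le\min\{\omega,1/2\}.$$

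For $0<a\le1/2$, define

$$P_a(u,\sigma)=2g\Big(\frac{g(u)-\sigma}{a}\Big)-(1-2a)u,\qquad P_a(u)=P_a(u,0). \tag{2.2}$$

These maps will describe two consecutive equations of (2.1). For $0<u\le1$ and $v=g(u)/a$, we have

$$\frac{P_a(u)}u=\frac2a(1-u^p)(1-v^p)-(1-2a). \tag{2.3}$$

**Lemma 2.2.** *There are constants $0<\beta<a_*\le1/2$, $c\in(0,\bar u]$ and $c'\in(\max\{c,\xi\},1)$ such that the following statements hold for $\Phi=P_{a_*}$.*

(i) *$\Phi$ is increasing and strictly concave on $[0,c]$, with $\Phi(0)=0$, $\Phi(c)=c$, $\Phi'(c)=0$ and $\Lambda:=\Phi'(0)\ge4$. Moreover, $\Phi\le c$ on $[0,1]$.*

(ii) *$\Phi>0$ on $(0,c']$.*

(iii) *$P_\beta(c)=0$ and $\Gamma:=\partial_\sigma P_\beta(c,0)>0$. For small $\zeta>0$ there is $a(\zeta)$ with $P_{a(\zeta)}(c)=\zeta$, and $a(\zeta)\to\beta$ as $\zeta\to0$. For $a$ near $\beta$, the ratio $P_a(u)/u$ is strictly decreasing on $(0,c]$.*

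*Proof.* (i) Let $e_a$ be the largest $u\le\omega$ with $g(u)\le a\omega$. On $[0,e_a]$, the derivative

$$P_a'(u)=\frac2a\,g'\big(g(u)/a\big)\,g'(u)-(1-2a)$$

decreases strictly from $2/a-1+2a\ge4$ to $-(1-2a)\le0$. It therefore has a unique zero $c_a$ there, which depends continuously on $a$. The first term of $P_a$ attains its maximum over $[0,1]$ at $e_a$, and the second term is nonincreasing. Hence $c_a$ maximises $P_a$ over $[0,1]$.

For $a=1/2$ we have $c_a=\omega$ and $P_a(c_a)\le\bar u\le c_a$. As $a\to0$ we have $e_a\to0$, so eventually

$$P_a(c_a)\ge P_a(e_a)\ge\bar u-e_a>c_a.$$

Thus some $a_*$ satisfies $P_{a_*}(c_{a_*})=c_{a_*}$, and we take $c=c_{a_*}$.

(ii) By continuity, it suffices to prove positivity on $(0,\max\{c,\xi\}]$. This is clear if $c\ge\xi$, so suppose $c<\xi$ and write $t=2a_*$. At $u=c$ we have $1-u^p>1/2$ and $1-v^p\ge1-\omega^p=p/q$. Then (2.3) gives $p/q\le t(2-t)/2$, that is,

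$$p\le\frac{t(2-t)}{2-2t+t^2}\le\frac54\,t.$$

For $0<u\le\xi$ we have $v\le\xi/t$, and so

$$v^p\le\tfrac12t^{-p}\le\tfrac12\exp\big(\tfrac54t\ln\tfrac1t\big)\le\tfrac12e^{5/(4e)}<\tfrac45 .$$

Since $a_*(1-2a_*)\le1/8$, formula (2.3) yields $\Phi(u)/u\ge(1/5-1/8)/a_*>0$.

(iii) For $v\in[\omega,1]$, consider

$$P_{g(c)/v}(c)=2g(v)-c+2cg(c)/v.$$

This function is strictly decreasing. It is positive at $\omega$ because $c\le\bar u$, and negative at $1$ because $g(c)\le1/4$. Let $v_0\in(\omega,1)$ be its zero and put $\beta=g(c)/v_0<a_*$. Then $\Gamma=-2g'(v_0)/\beta>0$, and $a(\zeta)$ is obtained by decreasing $v$ slightly from $v_0$. For $a$ near $\beta$, the quantity $g(u)/a$ increases and stays below $1$ on $(0,c]$. The last assertion now follows from (2.3). □

Superscripts on maps denote iterates. By (i), the iterates of $\Phi$ converge quadratically to $c$. Hence for each $\theta\in(0,c)$ there are $C,\gamma>0$ such that

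$$0\le c-\Phi^k(u)\le C\exp(-\gamma2^k),\qquad \theta\le u\le c. \tag{2.4}$$

The map $P_{1/2}=(2g)\circ(2g)$ is an increasing self-map of $[0,\bar u]$. It has derivative $4$ at $0$ and satisfies

$$P_{1/2}(u)\ge\min\{u,\xi\}. \tag{2.5}$$

Its iterates starting from $\bar u$ tend to $\xi$, so we can fix an integer $r\ge1$ with

$$P_{1/2}^{\,r}(\bar u)<c'. \tag{2.6}$$

The next lemma uses the classical Koenigs–Poincaré linearisation at a repelling fixed point (cf. Ref. [17]).

**Lemma 2.3.** *The limit $\psi(t)=c^{-1}\lim_{k\to\infty}\Phi^k(\Lambda^{-k}t)$ exists locally uniformly on $[0,\infty)$. The function $\psi$ is Lipschitz continuous, concave and strictly increasing, with $\psi(0)=0$ and $\psi(\infty)=1$. For any $0<t_1<t_2$,*

$$\inf_{W>0}\frac{1-\psi(Wt_2)}{1-\psi(Wt_1)}=0. \tag{2.7}$$

*Proof.* The function $\Psi_k(t)=\Phi^k(\Lambda^{-k}t)$ is increasing, concave and $1$-Lipschitz on $[0,\Lambda^kc]$. Since $\Phi(u)=\Lambda u+O(u^q)$, on this interval

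$$|\Psi_{k+1}(t)-\Psi_k(t)|\le C\Lambda^{-kp}t^q.$$

So the limit $\Psi$ exists, $\Psi(t)=t+O(t^q)$ near $0$, and $\Psi(\Lambda t)=\Phi(\Psi(t))$. It follows that $0<\Psi(t)<c$ for $t>0$ and that $\Psi(t)\to c$ as $t\to\infty$. A concave function with these properties is strictly increasing.

By (2.4), $1-\psi(t)$ decays faster than every power of $t$. A positive infimum in (2.7) would bound it below by a power of $t$, which is a contradiction. □

We now define the networks. Let $\mathcal L$ be the directed graph on $\mathbb Z^2$ with the following edges:

- every horizontal lattice edge, in both directions;
- the upward edge $(k,l)\to(k,l+1)$ whenever $k\equiv2l\pmod4$;
- the downward edge $(k,l+1)\to(k,l)$ whenever $k\equiv2l+1\pmod4$.

The vertical edges are pairwise disjoint. They point up in even columns and down in odd columns.

A *diagram* is a finite subgraph of $\mathcal L$ in which the tail of each vertical edge has no other outgoing edge, and its head has no other incoming edge. Its *units* are its vertical edges, each taken together with its endpoints, and its remaining vertices. We write $\mu\to\nu$ if a horizontal edge leads from unit $\mu$ to unit $\nu$. A unit has at most two predecessors and at most two successors.

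A *network* is a diagram in which every unit $\nu$ has a type $+$ or $-$, a bias $t_\nu>0$ and weights $w_{\nu\mu}\ge0$. Set

$$T_\nu(y)=\begin{cases}t_\nu+\sum_{\mu\to\nu}w_{\nu\mu}y_\mu,&\text{type }+,\\[2pt] t_\nu+\sum_{\mu\to\nu}w_{\nu\mu}(1-y_\mu),&\text{type }-.\end{cases}$$

A *$\tau$-equilibrium* is a family of numbers $y_\nu\in[0,1]$ with $|y_\nu-\psi(T_\nu(y))|\le\tau$ for every $\nu$.

**Lemma 2.4.** *There are $\tau>0$ and a finite set of biases and weights such that finding a $\tau$-equilibrium is PPAD-hard for networks that use these parameters and lie in a square of polynomial size.*

*Proof.* We reduce from Pure-Circuit, which is PPAD-complete [9]. An instance consists of variables and gates, and each variable is the output of exactly one gate. The task is to assign values in $\{0,1,\perp\}$ that satisfy gates of two kinds.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
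- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

*Step 1: tiles.* Place the gates along the diagonal of a square array of tiles, and route the wires along separate rows and columns. The array has polynomial size, and each tile side carries at most one wire. A nonempty tile contains a piece of wire, a wire end, a fan-out, a crossing or a gate.

Let the wires carry numbers in $[0,1]$. To each output of a tile we assign an affine function $\ell$ of the inputs $X,Y$ of the tile:

- $\ell=X-1/2$ for an output that copies $X$;
- $\ell=1/2-X-Y$ for NOR;
- $\ell=X-1/3$ and $\ell=X-2/3$ for the two outputs of PURIFY.

We require

$$\ell\ge0.1\ \Rightarrow\ \text{output}\ge0.9,\qquad \ell\le-0.1\ \Rightarrow\ \text{output}\le0.1. \tag{2.8}$$

Read a number as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\perp$ otherwise. Under (2.8), the values $0$ and $1$ are copied correctly along the wires, and one of the two PURIFY functions always has modulus at least $1/6$. The values at the outputs of the gate tiles therefore solve the Pure-Circuit instance.

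*Step 2: diagrams for the tiles.* In each tile, the linear parts of the functions $-\ell$ can be computed by a plane acyclic graph. Its branch vertices add two signals or duplicate one, and its edges may change the sign of a signal. For a crossing we use the standard construction (cf. Ref. [16]): form $X+Y$ between the two wires, and then form $(X+Y)-X$ and $(X+Y)-Y$ on its two sides.

Represent the tiles by congruent rectangles arranged in columns, with adjacent columns shifted by half a rectangle. Each rectangle has two neighbours on its left and two on its right. This adjacency pattern is a square array, and all wires pass between tiles horizontally. Take the side lengths to be multiples of $4$, so that $\mathcal L$ looks the same in every tile.

Draw each of the finitely many tile graphs with polygonal arcs. At an addition, let the inputs arrive from the left and right and the output leave upwards. At a duplication, let the input arrive from below and the outputs leave to the left and right.

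Now magnify the drawing. Replace each branch vertex by an upward edge of $\mathcal L$, and each arc by a simple directed path of $\mathcal L$ at bounded distance from it. Such paths exist because every level has edges to both adjacent levels at intervals of four columns. Near a branch vertex, keep the vertical arm off the level of the horizontal arms. For a large fixed magnification, the paths are disjoint and each contains at least four units. The result is a diagram.

*Step 3: parameters.* Choose $\bar t>0$ at which $\psi$ is differentiable, and put $\bar y=\psi(\bar t)$ and $\psi'=\psi'(\bar t)>0$. In each tile, reserve the last two units on each output path. Give the first unit on an input path with value $X$ the argument $T=\bar t+\eta X/\psi'$. Give every other unreserved unit the argument

$$T_\nu=\bar t\pm\frac1{\psi'}\sum_{\mu\to\nu}\kappa^{d(\nu)-d(\mu)}(y_\mu-\bar y).$$

Here $d(\nu)$ is the length of a longest path to $\nu$ from a first unit of the tile. The minus sign is used once on each edge that changes sign. For a fixed positive $\kappa<\min\{1,\bar t\psi'/2\}$, these arguments have type $+$ or $-$ with a positive bias.

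Suppose first that $y_\nu=\psi(T_\nu)$ holds exactly. Induction on $d(\nu)$ gives

$$y_\nu=\bar y+\eta\kappa^{d(\nu)}\ell_\nu+o(\eta)\qquad(\eta\to0)$$

uniformly for inputs in $[0,1]$, where $\ell_\nu$ is the linear form that the tile graph computes at $\nu$. Fix a small $\eta$. For each output there are then numbers $0<y^-<y^+$ such that the value $y$ of the last unreserved unit satisfies

$$\ell\ge0.1\ \Rightarrow\ y\le y^-,\qquad \ell\le-0.1\ \Rightarrow\ y\ge y^+.$$

Choose $t_0,t_\infty>0$ with $\psi(2t_0)<0.05$ and $\psi(t_\infty)>0.95$. By (2.7), there are $W,W'>0$ such that

$$W'\big(1-\psi(W(1+y^-))\big)=t_\infty,\qquad W'\big(1-\psi(W(1+y^+))\big)\le t_0.$$

Let the two reserved units compute $y'=\psi(W+Wy)$ and $y''=\psi(t_0+W'(1-y'))$. Then $y''>0.95$ if $y\le y^-$, and $y''<0.05$ if $y\ge y^+$.

There are finitely many tile networks, each is acyclic, and $\psi$ is Lipschitz continuous. Hence there is $\tau>0$ such that errors of size $\tau$ in all units of a tile change its outputs by less than $0.05$. Every $\tau$-equilibrium then satisfies (2.8). □

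We next encode a network from Lemma 2.4 in the coefficients $\pi_{ij}$. Suppose that its diagram lies in $0\le k,l<B$. Let $\lambda$ be a large integer, and put

$$N=8\lambda B+3,\qquad \varepsilon=e^{-\lambda^2}.$$

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$. They are uniform over these networks and over all $\varepsilon$-solutions. In particular, they do not depend on $B$.

*The ring.* Write grid nodes as (column, row). Start at $(1,1)$, go up column $1$, pass through $(2,N)$, go down column $3$ to row $3$, pass through $(4,3)$, go up column $5$, and continue in this way. Finally, go down column $N$ to row $1$ and return along that row. We call this cycle the *ring*, and all other nodes *passive*. Two ring nodes are adjacent in the grid only if they are consecutive on the ring. Every passive node has a neighbour on the ring.

A node is *even* or *odd* according to the sum of its coordinates. Along the ring, we denote the components of $z$ by $\dots,u_j,v_j,u_{j+1},v_{j+1},\dots$, where the $u_j$ belong to even nodes. We use the same symbols for the nodes themselves.

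*Placement of the units.* Let $R(s)=2\lambda(s+1)+3$. Associate with the point $(k,l)$ of the diagram the grid nodes $(2k+1,R(2l))$ and $(2k+1,R(2l+1))$. A unit $\nu$ occupies the segment of column $2k+1$ spanned by the nodes associated with its one or two points.

The first node of this segment along the ring is the *start* of $\nu$, and the last is its *end*. Both are even. When discussing one unit, we number them $u_0$ and $u_L$, where $L\in\{\lambda,3\lambda\}$. The preceding end on the ring has index at most $-\lambda$.

If $\mu\to\nu$, then the end of $\mu$ and the start of $\nu$ lie in the same row, two columns apart. The odd passive node between them is called a *link*.

*The coefficients.* By (2.1), it is enough to specify one coefficient on each grid edge.

- On the ring, $\pi_{u_jv_j}=a_j$ and $\pi_{v_ju_{j+1}}=1/2$.
- If $i$ and $i'$ are passive and $i$ is even, then $\pi_{ii'}=0$.
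- If $i$ is passive and $i'$ is on the ring, then $\pi_{ii'}=0$, with one exception. When $i$ is the link for $\mu\to\nu$ and $i'$ is the end of $\mu$, we set $\pi_{ii'}=\delta_{\nu\mu}$.

For each unit $\nu$, put $\rho_\nu=4^{-r}\Lambda^{-(L-r-1)}$ and $w_\nu=\sum_{\mu\to\nu} w_{\nu\mu}$. Set $a_1=\dots=a_r=1/2$ and

$$\begin{aligned}
&\text{type }+:&& a_0=a(\rho_\nu t_\nu),&&\delta_{\nu\mu}=\frac{2\rho_\nu w_{\nu\mu}}{\Gamma c};\\
&\text{type }-:&& a_{-1}=a\big(\rho_\nu(t_\nu+w_\nu)/4\big),\quad a_0=\tfrac12,&&\delta_{\nu\mu}=\frac{\rho_\nu w_{\nu\mu}}{2c}.
\end{aligned}\tag{2.9}$$

The *special index* of $\nu$ is $j_*=0$ for type $+$ and $j_*=-1$ for type $-$. Indices outside the ranges $j_*,\dots,r$ of the units are called *plain*, and for these we set $a_j=a_*$. For large $\lambda$, all $a_j$ lie in $[\beta/2,1/2]$.

This defines a matrix $\Pi=(\pi_{ij})$. We obtain $S$ by replacing the numbers $1-4\pi_{ij}$, skew-symmetrically, by rational numbers in $(-1,1)$ at distance at most $\varepsilon$. For fixed $\lambda$, finitely many rational numbers suffice for all networks. The symbol $\Pi$ continues to denote the unrounded matrix.

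Given a scaled $\varepsilon$-solution $z$ of the resulting system, define for each unit

$$y_\nu=\min\{1,u_L/c\}. \tag{2.10}$$

**Lemma 2.5.** *For large $\lambda$, every scaled $\varepsilon$-solution satisfies*

$$u_{j+1}=P_{a_j}(u_j,\sigma_j)+O(\varepsilon),\qquad u_j\le\bar u+O(\varepsilon), \tag{2.11}$$

*where $0\le\sigma_j=o(1)$, and $\sigma_j=0$ except at starts and ends. At the start of $\nu$,*

$$\sigma_0=\frac c2\sum_{\mu\to\nu}\delta_{\nu\mu}y_\mu+o(\rho_\nu). \tag{2.12}$$

*Moreover, $\beta/4\le\|z\|_\infty^p\le2$, and some $u_j$ is at least $\theta_0:=(\beta/4)^{1+1/p}$.*

*Proof.* Let $M=\|z\|_\infty>0$. At a node where $z_i=M$, the residual condition gives $M-M^q\ge-\varepsilon M^q$, so $M^p\le2$. Allowing for the rounding of $S$, we obtain

$$\|g(z)-\Pi z\|_\infty\le6\varepsilon M. \tag{2.13}$$

Every passive node $i$ has a ring neighbour $i'$ with $\pi_{i'i}=1/2$. Since $g\le1/4$, the equation at $i'$ gives $z_i\le3/4$, and hence $g(z_i)\ge(1-(3/4)^p)z_i$. The rows of $\Pi$ at even passive nodes vanish, so $z_i=O(\varepsilon M)$ there. The same bound follows for odd passive nodes that are not links.

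At the link for $\mu\to\nu$, let $u^{(\mu)}$ be the value at the end of $\mu$. We get $z_i=O((\rho_\nu+\varepsilon)M)$, and then

$$z_i=\delta_{\nu\mu}u^{(\mu)}+O(\rho_\nu^q+\varepsilon). \tag{2.14}$$

Let $\sigma_j$ be the contribution of the links to the equation at $u_j$. Links are not adjacent to the nodes $v_j$, so

$$g(u_j)=a_jv_j+\sigma_j+O(\varepsilon),\qquad g(v_j)=\big(\tfrac12-a_j\big)u_j+\tfrac12u_{j+1}+O(\varepsilon).$$

These equations prove (2.11). The index before an end is plain and has $\sigma_j=0$. Lemma 2.2(i) therefore gives $u^{(\mu)}\le c+O(\varepsilon)$, that is, $u^{(\mu)}=cy_\mu+O(\varepsilon)$. Together with (2.14), this proves (2.12).

All passive values are $o(M)$, so $M$ is attained on the ring. In the row of a ring node, the coefficients of its two ring neighbours add up to $a_j$ or $1-a_j$. Hence

$$M-M^q\le\big(1-\beta/2+o(1)\big)M,$$

and $M^p\ge\beta/4$. If $M=u_j$, the last claim follows. If $M=v_j$, then (2.13) gives $u_j\ge g(u_j)\ge(a_j-6\varepsilon)M\ge\theta_0$. □

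So far we know only that the solution is large somewhere on the ring. The next lemma rules out localised solutions and shows that all units operate correctly.

**Lemma 2.6.** *For every scaled $\varepsilon$-solution and every unit $\nu$, we have $y_\nu=\psi(T_\nu(y))+o(1)$.*

*Proof.* The maps in (2.11) are uniformly Lipschitz continuous on bounded sets. Over at most $4\lambda$ indices, their errors therefore accumulate to at most $C^\lambda\varepsilon=o(\rho_\nu)$.

Choose $\theta>0$ smaller than $\frac12\min\{\theta_0,\xi,c\}$, smaller than the minimum of $\Phi$ on $[c,c']$, and smaller than $c\psi(t_\nu/2)$ for each of the finitely many biases. Let $J=[\theta,c']$. By Lemma 2.2, $\Phi(J)$ is a compact subset of $(\theta,c]$. For large $\lambda$, it follows that

$$u_j\in J\ \text{ and }\ j\text{ plain}\quad\Longrightarrow\quad u_{j+1}\in J. \tag{2.15}$$

This implication can be applied along plain stretches of any length.

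*Step 1: if the end preceding $\nu$ has its value in $J$, then $\nu$ satisfies the assertion and $u_L\in J$.*

Write $\rho=\rho_\nu$. By (2.15), $u_{1-\lambda}\in J$. The indices from $1-\lambda$ to $j_*-1$ are plain and have $\sigma_j=0$. Thus (2.4) gives $u_{j_*}=c+o(\rho)$.

For type $+$, formulas (2.9) and (2.12) yield

$$u_1=\rho t_\nu+\Gamma\sigma_0+o(\rho)=\rho T_\nu(y)+o(\rho).$$

For type $-$, they yield $u_0=\rho(t_\nu+w_\nu)/4+o(\rho)$ and

$$u_1=4(u_0-\sigma_0)+o(\rho)=\rho T_\nu(y)+o(\rho).$$

In both cases $u_{r+1}=\Lambda^{-(L-r-1)}(T_\nu(y)+o(1))$. Since $t_\nu\le T_\nu(y)\le t_\nu+w_\nu$, Lemma 2.3 gives

$$u_L=c\,\psi(T_\nu(y))+o(1).$$

This proves the assertion for $\nu$ and shows that $u_L\in J$. About the predecessors of $\nu$, we have used only Lemma 2.5 and $y_\mu\in[0,1]$.

*Step 2: some end has its value in $J$.*

Take $u_j\ge\theta_0$ from Lemma 2.5 and follow the ring forwards. If $j-1$ is plain, then $u_j\le c+o(1)$, so $u_j\in J$. By (2.15), the values stay in $J$ until we reach an end or a special index. If we reach an end, we are done. It remains to consider a unit $\nu$ in one of the following situations:

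(a) $u_j\ge\theta_0$ for some $j$ with $j_*<j\le r+1$;

(b) $\theta\le u_{j_*}\le c+O(\varepsilon)$.

We claim that in both situations

$$u_{r+1}\ge\tfrac23\,4^r\rho\,t_\nu,\qquad\rho=\rho_\nu. \tag{2.16}$$

In situation (a), inequality (2.5) gives the stronger bound $u_{r+1}\ge\theta$.

In situation (b), fix a small $\eta>0$ independent of $\lambda$. Suppose first that $u_{j_*}\le(1-\eta)c$. By Lemma 2.2(iii), $P_\beta$ has a positive minimum on $[\theta,(1-\eta)c]$. Hence $u_{j_*+1}$, and then $u_{r+1}$, is bounded below by a positive constant, and (2.16) holds.

Suppose instead that $u_{j_*}>(1-\eta)c$. The monotonicity of $P_a(u)/u$ gives

$$P_{a_{j_*}}(u_{j_*})\ge(1-\eta)P_{a_{j_*}}(c)-O(\varepsilon).$$

For type $+$, we have $\sigma_0\ge0$, and $\partial_\sigma P_a>0$ near $(c,0)$ for $a$ near $\beta$. Therefore $u_1\ge(1-\eta)\rho t_\nu-o(\rho)$. For type $-$, the function $P_{1/2}(\cdot,\sigma_0)$ is increasing on $[0,\bar u]$, and $\sigma_0\le\rho w_\nu/4+o(\rho)$. Therefore

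$$u_1\ge\rho\big(t_\nu-\eta(t_\nu+w_\nu)\big)-o(\rho).$$

If $\eta$ is small enough for the finite set of parameters, both bounds give $u_1\ge3\rho t_\nu/4$. This proves (2.16).

By (2.6), $u_{r+1}<c'$. If $u_{r+1}\ge\theta$, then (2.15) gives $u_L\in J$. Otherwise, (2.16) and the monotonicity of $\Phi$ on $[0,c]$ give

$$u_L\ge c\,\psi(2t_\nu/3)-o(1)>\theta.$$

Since $u_L\le c+O(\varepsilon)$, we again have $u_L\in J$.

*Step 3.* Starting from the end found in Step 2, apply Step 1 to the successive units around the ring. Each application reproduces the same hypothesis for the next unit, so the errors do not accumulate from unit to unit. □

**Theorem 2.1.** *Let $p\in(0,1]$ be rational. There are constants $\varepsilon_0,\varepsilon_1,C>0$ and a finite set $\Sigma\subset\mathbb Q\cap(-1,1)$, all depending only on $p$, such that the following statements hold for the systems (1.3) under Assumption 1.*

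(i) *Finding an $\varepsilon_0$-solution is PPAD-complete.*

(ii) *Finding a vector $x$ with $\|x-x_*\|_\infty\le\varepsilon_1\|x_*\|_\infty$ for some positive solution $x_*$ is PPAD-hard.*

*Both problems remain PPAD-hard when all $s_{ij}\in\Sigma$ and $\|A\|_\infty\|A^{-1}\|_\infty\le C$.*

*Proof.* Membership in PPAD is Lemma 2.1. For hardness, take $\tau$ from Lemma 2.4. Fix $\lambda$ so large that the error in Lemma 2.6 is below $\tau/2$, and set $\varepsilon_0=e^{-\lambda^2}$. The construction of $S$ then uses a fixed finite set $\Sigma$ and takes polynomial time. From any $\varepsilon_0$-solution, we compute the numbers (2.10) to a sufficiently small constant error and obtain a $\tau$-equilibrium. This proves (i).

By Lemma 2.5, the maximum norm of an exact scaled solution of these instances lies between two positive constants. The residual of (2.1) is Lipschitz continuous on bounded sets in the maximum norm, uniformly in $N$. For small $\varepsilon_1$, the positive part of a vector as in (ii) is therefore an $\varepsilon_0$-solution. This proves (ii).

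Finally, let $f$ be the vector equal to $1$ on the ring, $\beta/4$ at odd passive nodes, and $\beta/16$ at even passive nodes. At these three kinds of nodes, the components of $(I-\Pi)f$ are at least $\beta/4$, $\beta/8-o(1)$ and $\beta/16$, respectively. For large $\lambda$, every component of $Af$ is thus at least $\beta/8$ after rounding. Since $A^{-1}\ge0$, we obtain $\|A^{-1}\|_\infty\le8/\beta$. As $\|A\|_\infty\le12$, we may take $C=96/\beta$. □

Consequently, unless every problem in PPAD can be solved in polynomial time, no method reaches the accuracy $\varepsilon_0$ on all these systems with polynomially many bit operations. This covers Algorithm 1 with any shifts, forcing terms, line search or continuation strategy, provided the work spent on choosing the starting point is counted.

## 3. Examples

We give two analytical examples. The first shows that the difficulty comes from the skew-Hermitian part, and the second makes the scalar maps explicit.

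**Example 3.1** (Symmetrisable convection). Suppose that $DA$ is symmetric for some $D=\operatorname{diag}(d_i)$ with $\min_i d_i=1$ and $\max_i d_i=\kappa_D$. For $S=0$ we may take $D=I$. For constant $b=(b_1,b_2)$ with mesh Reynolds numbers below one, we may take $d_{(i,j)}$ proportional to

$$\Big(\frac{2-b_1h}{2+b_1h}\Big)^i\Big(\frac{2-b_2h}{2+b_2h}\Big)^j,$$

so that $\kappa_D\to e^{|b_1|+|b_2|}$ as $N\to\infty$.

Write $\|x\|_*=(\sum_id_i|x_i|^{q+1})^{1/(q+1)}$ and $E(x)=x^TDAx$. Since $x-F'(0)^{-1}F(x)=h^2A^{-1}x^q$, the following is a Newton iteration with a frozen Jacobian and a rescaling.

**Algorithm 2.** Scaled frozen-Jacobian method

1. Let $x_0$ be a coordinate vector at an index with $d_i=1$.
2. For $k=0,1,\dots$ do:

   2.1. Stop if $(E(x_k)/h^2)^{1/p}x_k$ is an $\varepsilon$-solution.

   2.2. Solve $Ay=x_k^q$ and set $x_{k+1}=y/\|y\|_*$.

This iteration and the monotonicity of its energy are known [5, 12, 19]. We record a complexity bound for comparison with Theorem 2.1.

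**Proposition 3.1.** *Under Assumption 1 and the above condition on $D$, Algorithm 2 in exact arithmetic stops after $O(n^3\kappa_D^2\varepsilon^{-2}\ln(2n))$ steps for every $\varepsilon\in(0,1)$.*

*Proof.* The matrix $A$ is self-adjoint in the inner product defined by $D$. Its eigenvalues are therefore real, and they lie in $[8h^2,8]$ because its Hermitian part is $H$.

Let $x=x_k$ and $E_k=E(x_k)$. Then $x^TDAy=1$, and Hölder's inequality gives $E(y)=\sum_id_ix_i^qy_i\le\|y\|_*$. Hence $E_{k+1}\le1/E(y)$ and

$$E(x-E_ky)=E_k\big(E_kE(y)-1\big)\le E_k\big(E_k/E_{k+1}-1\big).$$

From $\|x\|_*=1$ we get $\|x^q\|_\infty\ge1/(n\kappa_D)$ and $E_k\ge8h^2\sum_id_ix_i^2\ge8h^2$. Also, $\|Ae\|_\infty^2\le8E(e)$ for every vector $e$. The relative residual in step 2.1 is thus

$$\frac{\|A(x-E_ky)\|_\infty}{E_k\|x^q\|_\infty}\le\frac{n\kappa_D}{h}\sqrt{E_k/E_{k+1}-1}.$$

Every step that does not stop reduces $E_k$ by a factor of at least $1+(\varepsilon h/(n\kappa_D))^2$. The bound follows from $E_0=4$, $E_k\ge8h^2$ and $h^{-2}\le4n$. □

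**Example 3.2** (The Lipschitz case). For $p=1$ we have $\omega=\xi=\bar u=1/2$, and we may take $a_*=c=1/2$. Then

$$1-2\Phi(u)=(1-2u)^4,\qquad \Lambda=4,\qquad \psi(t)=1-e^{-2t}.$$

The special coefficient is $\beta=1/(4v_0)\approx0.285$, where $v_0\approx0.877$ is the real root of $8v^3-8v^2+2v-1=0$. Between two units, the values $u_j$ settle at $1/2$. The special index sends this value almost to zero, where the small signals from the links determine what remains. The following indices amplify the remainder to approximately $(1-e^{-2T_\nu})/2$.

## 4. Conclusions

We have proved that approximating a positive solution of the five-point convection-diffusion system (1.3) is PPAD-complete at a fixed relative residual. This holds for every rational Hölder exponent $p\in(0,1]$, and in particular for the source $u^{3/2}$. The hard systems differ from the tractable system with $S=0$ only in a skew-symmetric matrix whose entries have modulus below one. Unless PPAD is solvable in polynomial time, semilocal convergence theory for this family cannot be completed by a method that always reaches a nonzero solution in polynomial time.

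The theorem is a worst-case statement, and we have not estimated the small constant $\varepsilon_0$. At a positive solution, $x^TF'(x)x=-ph^2\sum_ix_i^{q+1}<0$, so the theorem says nothing about systems whose Jacobian is positive definite everywhere. We have not proved hardness for divergence-free convection, for fields that are well resolved by the grid, or for the differential equation (1.2) itself. These cases remain open.
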